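# When Does an Execution Trace Determine Its Training Data? A Rank Test and an Epoch Threshold for Exact Data Forging

Claude

*Autonomous unpublished manuscript*

## Abstract

A data forging attack explains the checkpoints of a training run with data that did not produce them. Suliman et al. showed that a large enough mini-batch has infinitely many exact real-valued forgeries, and identified the domain of valid inputs as the main obstacle to the attack. We prove that there is a second obstacle: a forged dataset must explain every epoch at once.

We study logistic regression and fully connected ReLU networks, with biases, one-hot labels and exact arithmetic. We show that one rank computation on the claimed data rules out *all* real-valued forgeries. This holds for every dataset, all but finitely many learning rates and almost every initialisation, provided that the true run satisfies an explicit regularity condition. For logistic regression with $n$ classes, $d$ features, batch size $b\le d$ and generic inputs, we obtain the exact threshold: a second dataset of the same size explains $E$ epochs if and only if $E(n-1)<b$. Below the threshold, under random reshuffling, the forger must replace a fraction of the dataset that we determine up to a factor close to one when $E\gg\log b$ and $d$ is large.

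## 1 Introduction

A model owner who is asked what data trained a model can hand over the checkpoints and mini-batches of the run, and an auditor can recompute each step [2]. This is evidence about the data only if no other data would pass.

**Data Forging.** Forging attacks look for such other data [3, 4, 5]. Suliman, Halimi, Kadhe, Baracaldo and Leith [1] found that existing attacks leave errors well above hardware noise, and went on to study exact forging. For a fully connected network with first-layer width $d_1$, they showed that a mini-batch can be perturbed without changing its gradient whenever $db>d_1(d+b)$. They conjectured that finding a forgery with valid pixels may be computationally infeasible. Their impossibility result for real-valued inputs covers $b=1$.

**Consistency Across Epochs.** A domain check offers little protection when features are real measurements or embeddings. However, as [1] points out, an example occurs once per epoch and each occurrence has to be forged. Forging batches one at a time invents new examples in every epoch, and a verifier can count them. We therefore ask for how many epochs a *single* false dataset can reproduce a trace.

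Counting equations suggests an answer but does not prove uniqueness. The forger sees the whole trace, may move far from the true data, and may change labels, batch order and activation patterns. The checkpoints also depend on the data, so they cannot be treated as independent random measurements.

**Contributions.** All results concern exact arithmetic unless a tolerance is stated. The uniqueness results exclude finitely many learning rates and a null set of initialisations. Those for generic data exclude a null set of inputs and initialisations jointly.

1. We give a **rank test** on the claimed data and prove that every forgery of a regular run fails it (Proposition 1). The true dataset is arbitrary, and the forger is computationally unbounded.
2. We show **how far the construction of [1] extends**. It survives $E$ epochs when $db>Ed_1(d+b)$. For $d\ge2$, no construction valid for all runs can reach $Ed_1\ge b$. For logistic regression with generic inputs and $b\le d$, forging is possible exactly when $E(n-1)<b$ (Propositions 2–4 and Corollary 1).
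3. For logistic regression with generic inputs, $E\ge3$ reshuffled epochs and $\rho=E(n-1)/b<1$, we show that with high probability the **least forging fraction** of the dataset lies between $\rho(\rho/15)^{1/(E-2)}$ and about $\rho(1+1/d)$ (Proposition 5).

## 2 Background

### 2.1 Networks

We use an $L$-layer fully connected network with biases, widths $d=d_0,d_1,\dots,d_L=n\ge2$, ReLU activations and softmax cross-entropy loss. The case $L=1$ is logistic regression. We take $\mathrm{ReLU}'(0)=0$. Write $\tilde x=(x,1)$, and let $\tilde W$ be the first weight matrix with its bias as the last row. Let $H\subset\mathbb R^n$ be the subspace of vectors whose coordinates sum to zero.

An *activation pattern* consists of 0/1 vectors $m^1,\dots,m^{L-1}$ marking the positive pre-activations. Once it is fixed, the logit vector $f(\theta,x)$ is a polynomial. For $p=\mathrm{softmax}(f)$ and the error $e=p-y\in H$, the loss gradient is $\nabla_\theta\langle e,f(\theta,x)\rangle$, with $e$ held fixed. Its first-layer part is $\tilde x\delta^\top$, where

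$$\delta=M(\theta)e,\qquad M(\theta)=\mathrm{diag}(m^1)W_2\cdots\mathrm{diag}(m^{L-1})W_L .$$

The matrix $M$ involves neither $x$ nor $\tilde W$. For $L=1$ we set $M=I$ and $m^1=1$.

### 2.2 Execution Traces

A *record* $R$ consists of inputs $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$, one-hot labels $y_k$, and a schedule $I_0,\dots,I_{T-1}$ of $b$-element subsets of $[N]$. With an initialisation $\theta_0$ and a constant learning rate $\eta>0$, it produces a *run*

$$\theta_{t+1}=\theta_t-\frac\eta b\sum_{k\in I_t}\nabla_\theta\langle e_{k,t},f_{k,t}(\theta_t,x_k)\rangle. \tag{1}$$

Subscripts $k,t$ refer to example $k$ at step $t$, with its activation pattern at that step.

The *error matrix* $\Delta(R)\in\mathbb R^{N\times Td_1}$ has one row per example and one block of columns per step. Block $t$ of row $k$ is $\delta_{k,t}^\top$ if $k\in I_t$, and zero otherwise. It joins together the single-step error matrices of [1]. By (1),

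$$\tilde X\,\Delta(R)=\frac b\eta\,\big[\tilde W_0-\tilde W_1\mid\cdots\mid\tilde W_{T-1}-\tilde W_T\big], \tag{2}$$

where $\tilde W_t$ is the first layer of $\theta_t$.

## 3 Threat Model

The true record is fixed before $\theta_0$ is drawn, and the checkpoints are computed honestly. The adversary sees everything and submits a record $R'$. It may use any real inputs, one-hot labels and schedule with the same $b$ and $T$.

**Definition 1 (Forgery).** A record $R'$ is a *forgery* of $R$ if it produces the same checkpoints, but at some step its mini-batch differs from that of $R$ as a multiset of labelled examples.

> **Algorithm 1: Verification with a rank test.**
>
> 1. Recompute every step from $R'$, storing the error signals. REJECT if a checkpoint differs.
> 2. REJECT if the rows of $\Delta(R')$ are linearly dependent.
> 3. Otherwise ACCEPT.

We call line 2 the *rank test*. It uses only the checkpoints and the submitted record.

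**Definition 2 (Regular runs).** A run is *alive* if, at each step, each example in the batch has an active unit in every hidden layer. It is *regular* if, in addition, the $b$ matrices $\tilde x_k(m^1_{k,t})^\top$, $k\in I_t$, are linearly independent over $\mathbb Q$ at each step.

For an alive run, the second condition holds whenever the inputs in each batch are affinely independent. It also holds for almost every $X$, at any batch size. It excludes coincidences such as $x_1+x_2=x_3+x_4$ in logistic regression, where exchanging the labels $(1,1,2,2)$ for $(2,2,1,1)$ preserves the gradient. We impose neither condition on the adversary.

We use two conventions.

- A statement holds **almost always** for a fixed record if, for all but finitely many $\eta$, it holds for Lebesgue-almost every $\theta_0$.
- A statement holds **generically** for fixed labels and schedule if, for all but finitely many $\eta$, it holds for almost every $(X,\theta_0)$.

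## 4 Can a Verifier Rule Out Every Exact Forgery?

**Proposition 1 (Soundness of the Rank Test).** *Fix any record $R$. Almost always, if its run is regular, then Algorithm 1 rejects every forgery of $R$.*

The perturbations of [1] lie in the left kernel of the error matrix, so the test plainly excludes them. A general forgery has its own error matrix, and (2) alone says nothing against it. Proposition 1 shows that the linear test excludes these forgeries as well.

The proof, in Appendix A.1, uses the transcendence of the exponential function. A record that passes the test is a rational function of the checkpoints and its own softmax outputs. Ax's theorem [6] then leaves no room for accidental algebraic relations among those outputs. Since the output-bias gradient is such a relation, the claimed softmax outputs must equal the true ones. The inputs and labels follow from this.

For generic data, it is enough that the *true* record passes the test and that the dataset size is known.

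**Proposition 2 (Generic Data).** *Generically, the following holds for every $S\subseteq[N]$. If the run is alive and the rows of $\Delta(R)$ indexed by $S$ are linearly independent, then no forgery with $N$ examples has $x'_k=x_k$ for all $k\notin S$.*

Taking $S=[N]$ excludes every forgery with at most $N$ examples, since a shorter list can be padded with unused examples.

## 5 On the Number of Epochs That Can Be Forged

The true schedule now consists of $E$ epochs, each a partition of $[N]$ into batches, so $T=EN/b$. Let $P$ be the number of parameters and put $P_*=P-d_{L-1}-1$. For logistic regression, $P_*=(d+1)(n-1)$.

### 5.1 Case of Few Epochs

**Proposition 3 (Forging a Whole Dataset).** *There are infinitely many forgeries with the true labels and schedule in each of these cases.*

*(a) For every run, if $db>Ed_1(d+b)$.*

*(b) For every $\theta_0,\eta$ and almost every $X$, if $db>EP_*$. More generally, it suffices to change inputs within any given set $S$ with $|S|d>TP_*$.*

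Part (a) applies the argument of [1, Proposition 2] to all steps together. Part (b) is a dimension count.

### 5.2 Case of Many Epochs

Call a subset of $I_t$ *separated* if its first-layer patterns $m^1_{k,t}$ are linearly independent (for $L\ge2$), or if it has at most $n-1$ elements (for $L=1$). Call a run *splittable* if every batch is a union of $E$ separated sets.

**Proposition 4 (Unforgeability).**

*(a) Fix any record. Almost always, if its run is regular and splittable, then Algorithm 1 accepts it and rejects all its forgeries.*

*(b) Generically, an alive and splittable run has no forgery with $N$ examples.*

*(c) Let $L\ge2$, $d\ge2$ and $Ed_1\ge b$. For any labels and schedule, there is a nonempty open set of $(X,\theta_0,\eta)$ on which, generically, there is no forgery with $N$ examples.*

By (c), the number of epochs in Proposition 3(a) cannot be improved by more than a factor $1+b/d$, up to rounding. For a 784–100–10 network with $b=1000$, almost every dataset can be forged for nine epochs, and (c) shows that this fails at ten.

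For logistic regression the two sides meet.

**Corollary 1 (Logistic Regression).** *Let $L=1$ and $b\le d$. For any labels and schedule, generically, a forgery with $N$ examples exists if and only if*

$$E(n-1)<b .$$

*If $E(n-1)\ge b$, then generically there are $C,\epsilon_0>0$, depending on the run, with the following property. Any record with $N$ inputs in $[0,1]^d$ that reproduces each step within $\epsilon\le\epsilon_0$ has, after renumbering, the true labels and inputs within $C\epsilon$ of the true ones.*

With $d=784$, $n=10$ and $b=100$, eleven epochs can be forged and twelve cannot.

### 5.3 Small Forging Fractions Do Not Suffice

The experiments of [1] show that approximate attacks do best when they replace a small fraction of a batch. For exact forging of a dataset, there is a least possible fraction.

**Proposition 5 (Least Forging Fraction).** *Let $L=1$, $E\ge3$ and $\rho=E(n-1)/b<1$. Shuffle each epoch independently and uniformly. With probability at least $1-2^{-E(n-1)}$ over the schedule, the following holds generically. Every forgery with $N$ examples omits more than*

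$$\rho\,(\rho/15)^{1/(E-2)}N$$

*of the true inputs. Conversely, any set of more than $\rho(1+1/d)N$ inputs admits a forgery that changes only inputs in that set.*

Take $N=60{,}000$, $d=784$, $n=10$, $b=1000$ and $E=20$. To disown even one example, the forger must replace more than 8,400 inputs. Some forgery exists that replaces at most 10,814.

### 5.4 Discussion

Propositions 1 and 4(a) apply to a fixed dataset, including one made of valid pixels. For rational data and $L=1$, regularity requires $b\le d+1$. The generic statements say nothing about any particular dataset on a grid.

We do not bound $C$ or $\epsilon_0$ in Corollary 1. Our results therefore do not establish security at the floating-point tolerances measured in [1]. They also assume that every checkpoint is recorded and must be matched.

## 6 Related Work

### 6.1 Unforgeability

The closest earlier test is due to Baluta et al. [7]. They use linear independence of per-example gradients in fixed-point arithmetic to exclude forged batches drawn from a given dataset. Our test covers all real inputs, in exact arithmetic. Dixit, Hui and Saab [8] bound the volume of approximate forging sets, and sharpen and extend the bounds to several steps in [9]. Volume bounds limit forging by random sampling, but they do not show that a forging set is empty.

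### 6.2 Gradient Inversion

Pan et al. [10] relate reconstruction of one batch to its activation patterns, and SPEAR [11] recovers batches smaller than the layer dimensions. Gradient disaggregation [12] and AGIC [13] combine updates from several rounds. These works give reconstruction methods. We give no such method, but prove uniqueness of the whole dataset, allowing batches much larger than the first layer.

Comparing poles to identify terms is familiar from Fefferman's work on recovering network weights [14]. A reshuffled schedule has the incidence structure of Gallager's codes [15], and Proposition 5 uses the standard union bound for expansion of such graphs.

## 7 Conclusion

The exact forgeries of [1] extend to whole datasets, but in general only for a limited number of epochs. Under the conditions of Proposition 4, one rank computation then certifies the data against an unbounded adversary, without appeal to the input domain. The main remaining question is whether this certificate can be made quantitative at hardware tolerances.

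## 8 Ethics Considerations

This work uses no personal data and reports no experiments. A trace that determines its dataset also contains that dataset in an information-theoretic sense, so full traces should be protected as the data would be.

## A Proofs

### A.1 Proof of Propositions 1 and 2

**Background.** Put $u=(\theta_0,\eta)$ in the fixed-data setting and $u=(X,\theta_0,\eta)$ in the generic setting. Let $q$ be the number of coordinates of $u$. We use two published tools.

*Ax's theorem* [6, Theorem 3]. Let $v_1,\dots,v_s$ be real-analytic functions on a ball in $\mathbb R^q$ that are $\mathbb Q$-linearly independent modulo constants. Then $\operatorname{trdeg}_{\mathbb R}\mathbb R(v,\exp v)\ge s+\operatorname{rank}(\partial v/\partial u)$, where the rank is generic. Consequently

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u,v,\exp v)\ge q+s. \tag{3}$$

To deduce (3), extend $v$ by $j$ coordinate functions to a basis, modulo constants, of the rational span of $u$ and $v$. The theorem gives the bound $s+j+q$, and discarding the $j$ extra exponentials costs at most $j$.

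*O-minimality* [16, 17]. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has definable choice and analytic cell decomposition. Sets described by polynomials, exponentials, inequalities and real quantifiers are definable. A definable set with empty interior is null, and a discrete definable set is finite. Definable maps with finite fibres preserve dimension.

To prove that a definable statement holds almost always, or generically, it therefore suffices to show that the set of $u$ where it fails has empty interior. Indeed, the values of $\eta$ whose slice is not null then form a definable null subset of $\mathbb R$, which is finite.

The *gaps* of a logit vector are $z_i=f_i-f_n$ for $i<n$. We have $p=\sigma(z)$, where

$$\sigma(z)=\frac{(\exp z_1,\dots,\exp z_{n-1},1)}{Z(z)},\qquad Z(z)=1+\sum_i\exp z_i .$$

Thus $\mathbb R(p)=\mathbb R(\exp z)$. When we call vectors $p$ algebraically independent, we mean their first $n-1$ coordinates. In a polynomial identity among such vectors, each error $p-y$ may be replaced by an arbitrary element of $H$.

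For fixed patterns, (1) makes $\theta_t$ a polynomial in $X,\theta_0,\eta$ and the errors of earlier steps. This polynomial equals $\theta_0$ at $\eta=0$. All substitutions below are made in such polynomials, with the patterns held fixed.

**Associated Lemmas.**

**Lemma 1.** *Take the inputs and patterns of step $t$ of a regular run. If rational vectors $a_k\in H$ satisfy $\sum_{k\in I_t}\tilde x_k(M_{k,t}(\theta)a_k)^\top=0$ for all $\theta$, then every $a_k$ is zero.*

*Proof.* For $L=1$, apply regularity to each column. For $L\ge2$, let $W_2,\dots,W_{L-1}$ be all-ones matrices and let $W_L=\mathbf 1c^\top$ with $c\in\mathbb Q^n$. Then

$$M_{k,t}a=\nu_{k,t}\langle c,a\rangle\,m^1_{k,t}, \tag{4}$$

where $\nu_{k,t}$ is the product of the numbers of active units in layers $2,\dots,L-1$. This is a positive integer. Regularity gives $\langle c,a_k\rangle=0$ for every $c$. ∎

**Lemma 2.** *Suppose the true patterns are constant on a ball $U$, and the run is regular at some point of $U$. Then all the true gaps are $\mathbb Q$-linearly independent modulo constants on $U$. Moreover, $u$ and all the $p_{k,t}$ are algebraically independent.*

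*Proof.* For any initial segment of steps, the gaps lie in $\mathbb R(u,p)$, so the first claim implies the second by (3). We use induction, and assume both claims for the steps before $t$.

A rational relation among the gaps up to step $t$ has the form

$$\sum_{j\le t}F_j(\theta_j)=\text{const},\qquad F_j(\theta)=\sum_{k\in I_j}\langle a_{k,j},f_{k,j}(\theta,x_k)\rangle,$$

with rational $a_{k,j}\in H$. By the induction hypothesis, it is a polynomial identity in $u$ and the errors $e_{k,j}$, $j<t$.

Put $\Phi_j=F_j+\dots+F_t$. The coefficient of $\eta^0$ gives $\nabla\Phi_0=0$. The coefficient of $\eta^1$ gives

$$\sum_{j<t}\Big\langle\nabla\Phi_{j+1}(\theta_0),\ \sum_{k\in I_j}\nabla\langle e_{k,j},f_{k,j}(\theta_0,x_k)\rangle\Big\rangle=0 .$$

Substitute $e_{k,j}=a_{k,j}$ at one step $j$, and zero at the others. This yields $\langle\nabla\Phi_{j+1},\nabla F_j\rangle=0$. By Pythagoras,

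$$0=\|\nabla\Phi_0\|^2=\sum_{j\le t}\|\nabla F_j\|^2 .$$

So every $\nabla F_j$ vanishes identically. Lemma 1, applied to its first-layer part at regular inputs, gives $a_{k,j}=0$. ∎

**Lemma 3.** *Let $\zeta^{(1)},\dots,\zeta^{(b)}$ be disjoint blocks of $n-1$ coordinates of $\zeta\in\mathbb R^s$. Let $A_1,\dots,A_b:\mathbb R^s\to\mathbb R^{n-1}$ be affine. If $\sum_k\sigma(\zeta^{(k)})-\sum_j\sigma(A_j\zeta)$ is constant, then after reordering $A_k\zeta=\zeta^{(k)}$ for all $k$.*

*Proof.* The last coordinate says that $\sum_k1/Z(\zeta^{(k)})-\sum_j1/Z(A_j\zeta)$ is constant. This identity extends meromorphically to $\mathbb C^s$.

Fix $k$. The equation $Z(\zeta^{(k)})=0$ defines a nonempty smooth hypersurface. Choose a connected open piece $\Gamma$ of it on which $Z(\zeta^{(k')})\ne0$ for all $k'\ne k$. The pole must cancel, so $\prod_jZ(A_j\zeta)$ vanishes on $\Gamma$. Hence one factor $Z(A_j\zeta)$ vanishes on all of $\Gamma$.

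Let $w$ lie in the kernel of the linear part of $A_j$. If $w$ were transverse to $\Gamma$ somewhere, $Z(A_j\zeta)$ would vanish on an open subset of $\Gamma+\mathbb Cw$, and so everywhere. This is impossible because it is positive on $\mathbb R^s$. Thus

$$\sum_i w^{(k)}_i\exp\zeta_i^{(k)}=0\quad\text{on }\Gamma .$$

On $\Gamma$, the vectors $\exp\zeta^{(k)}$ fill a relatively open part of the affine hyperplane with coordinate sum $-1$. They therefore span $\mathbb C^{n-1}$, and $w^{(k)}=0$.

The kernel has codimension at most $n-1$, so it equals $\{w:w^{(k)}=0\}$. That is, $A_j$ is an invertible affine function of block $k$ alone. Different $k$ give different $j$, so we may reorder to make $j=k$.

Varying only block $k$ shows that $\sigma(\zeta^{(k)})-\sigma(A_k\zeta)$ is constant. Both terms have the open simplex as their image, so the constant is zero. Finally, $\sigma$ is injective. ∎

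**Full Proof.** A record that passes the rank test has at most $Tb$ examples. So in both propositions there are finitely many choices of size, labels, schedule, patterns and $S$. For fixed $X$, regularity depends only on the patterns. The set of $u$ where the proposition fails is therefore definable.

Suppose it has interior. By definable choice and analytic cell decomposition, there is a ball $U$ carrying a forgery $R'(u)$ that violates the proposition, with analytic inputs and with all discrete data of both records constant. In the generic setting, $U$ contains a regular point, because the run is alive and we can choose the first coordinates of the inputs to be $\mathbb Q$-independent. So Lemma 2 applies in both settings.

We treat the two cases together by naming the records $A$ and $B$.

- For Proposition 1, let $A=R$ and $B=R'$, and let $S$ index all examples of $R'$.
- For Proposition 2, let $A=R'$ and $B=R$.

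In either case, the rows $S$ of $\Delta^B$ are independent, and the inputs of $B$ outside $S$ are inputs of $A$. By (2),

$$\tilde X^B\Delta^B=\tilde X^A\Delta^A. \tag{5}$$

Let $u^A$ be the list $(\theta_0,\eta)$ in the first case and $(X',\theta_0,\eta)$ in the second. It has $q$ entries.

*Step 1: the exponentials are independent.* Let $K$ be the field generated over $\mathbb R$ by $u^A$ and the softmax outputs of both records. By (1) for $A$, it contains all checkpoints, and hence the entries of both error matrices. Solving (5) for the inputs in $S$ shows that it contains $X^B$. So $K$ contains $u$ and all gaps.

Using Lemma 2, choose a maximal family $v_1,\dots,v_s$ of gaps that is $\mathbb Q$-independent modulo constants and includes all true gaps. Every other gap is a rational combination of these plus a real constant. Thus $K$ is algebraic over $\mathbb R(u^A,\exp v)$. That field has $q+s$ generators, while (3) gives $\operatorname{trdeg}K\ge q+s$. Hence $u^A$ and $\exp v$ are algebraically independent.

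*Step 2: the softmax outputs agree.* Equality of the output-bias gradients at step $t$ says that

$$\sum_{k\in I_t}p_{k,t}-\sum_{j\in I'_t}p'_{j,t}$$

is constant. For a suitable positive integer $h$, this is a rational identity in the algebraically independent functions $\exp(v_i/h)$. It therefore remains true when $v$ is replaced by any $\zeta\in\mathbb R^s$. Lemma 3 pairs the examples of the two batches so that paired examples have equal gaps.

Call each pair at each step a *slot* $\alpha$. It has inputs $x^A_\alpha,x^B_\alpha$, labels $y^A_\alpha,y^B_\alpha$ and a common output $p_\alpha$. We do not yet know that the pairing is consistent between steps. The family $v$ consists exactly of the true gaps, so $K=\mathbb R(u^A,p)$ is a field of rational functions. From now on we treat $u^A$ and $p$ as indeterminates.

*Step 3: the matrices $M$ agree on $H$.* The last row of (5) at step $t$ is

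$$\sum_\alpha M^A_\alpha(\theta_t)(p_\alpha-y^A_\alpha)=\sum_\alpha M^B_\alpha(\theta_t)(p_\alpha-y^B_\alpha).$$

Set $\eta=0$ and vary one $p_\alpha$. We get $M^A_\alpha a=M^B_\alpha a$ for all $a\in H$, as polynomials in $\theta$. Write $M_\alpha$ for this common map on $H$. By Lemma 1, $M_\alpha a\ne0$ for every nonzero rational $a\in H$.

*Step 4: $X^B$ has no pole at $\eta=0$.* Choose a nonzero maximal minor $Q$ of the rows $S$ of $\Delta^B$, and group its columns by step. By Laplace expansion, there is a partition $S=\bigsqcup_tS_t$ such that, for each $t$, the square submatrix with rows $S_t$ and the chosen columns of step $t$ is nonsingular. Its determinant has the form $\varphi_t(\theta_t,e^B)$, where $\varphi_t$ is a nonzero polynomial in the parameters and the errors of $S_t$ at step $t$.

Set $\eta=0$, and set every other error of $B$ to zero. The matrix becomes block diagonal, and $Q$ becomes $\pm\prod_t\varphi_t(\theta_0,e^B)\ne0$. So $Q|_{\eta=0}$ is a nonzero polynomial.

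By Cramer's rule in (5), the rational function $X^0:=X^B|_{\eta=0}$ is well defined. At $\eta=0$ neither error matrix involves $\tilde W_0$. Hence $X^0$ does not involve $\tilde W_0$.

*Step 5: the inputs agree at $\eta=0$.* Fix a slot at step $t$ and a nonzero rational $a\in H$. Equality of gaps gives

$$\langle a,f^A_\alpha(\theta_t,x^A_\alpha)\rangle=\langle a,f^B_\alpha(\theta_t,x^B_\alpha)\rangle .$$

Set $\eta=0$ and differentiate with respect to the indeterminates $\tilde W_0$. By Steps 3 and 4,

$$\tilde x^A_\alpha\,(M_\alpha(\theta_0)a)^\top=\tilde x^0_\alpha\,(M_\alpha(\theta_0)a)^\top .$$

Therefore $x^0_\alpha=x^A_\alpha$.

*Step 6: the labels agree.* At $\eta=0$, block $t$ of (5) now gives

$$\sum_\alpha\tilde x^A_\alpha\big(M_\alpha(\theta_0)(y^A_\alpha-y^B_\alpha)\big)^\top=0 .$$

For Proposition 1, Lemma 1 gives $y^A_\alpha=y^B_\alpha$. For Proposition 2, the $x^A_\alpha$ in one step are distinct vectors of indeterminates. So each $M_\alpha(\theta_0)(y^A_\alpha-y^B_\alpha)$ vanishes, and Step 3 gives the same conclusion.

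*Step 7: the inputs agree.* The two records now have the same error signal in every slot, with $\eta$ unspecialised. Together with Step 5, this gives $\tilde X^A\Delta^A=\tilde X^0\Delta^B$. By (5),

$$(\tilde X^B-\tilde X^0)\Delta^B=0 .$$

The columns of $\tilde X^B-\tilde X^0$ outside $S$ are zero, and the rows $S$ of $\Delta^B$ are independent. Hence $X^B=X^0$. Every slot therefore holds the same labelled example in both records, contradicting the assumption that $R'$ is a forgery. ∎

### A.2 Proof of Proposition 3

Every example is used, so any sufficiently small nonzero change of $X$ changes some mini-batch.

(a) Seek $\Pi=(\pi_1,\dots,\pi_N)\in\mathbb R^{d\times N}$ such that $\Pi\Delta(R)=0$ and, whenever $k\in I_t$, the vector $\pi_k$ is orthogonal to the first-layer weight vectors of $\theta_t$. These are at most $Td_1(d+b)<Nd$ homogeneous linear equations, so there is a nonzero solution.

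Replacing $X$ by $X+\lambda\Pi$ preserves all pre-activations and error signals. It therefore preserves every gradient except possibly that of the first weight matrix, whose change is proportional to a block of $\Pi\Delta(R)=0$. All small $\lambda\ne0$ give forgeries.

(b) Each row of the last-layer gradient, including the bias row, sums to zero. So the $T$ updates lie in a linear space of dimension $TP_*$. Fix the inputs outside $S$ and consider the definable map from $X_S$ to these updates.

On the definable set of points that are isolated in their fibres, this map has finite fibres. That set has dimension at most $TP_*<|S|d$, so it is null. Every other point has forgeries arbitrarily close to it. Fubini's theorem finishes the proof, and $S=[N]$ gives the condition $db>EP_*$. ∎

### A.3 Proof of Proposition 4

**Lemma 4.** *Suppose $S$ is a disjoint union of separated sets $S_t\subseteq I_t$. Then the rows $S$ of $\Delta(R)$ are independent. This holds almost always for regular runs, and generically for alive runs.*

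*Proof.* Otherwise it fails on a ball where the patterns and the sets $S_t$ are constant. By Lemma 2, all maximal minors of these rows vanish as polynomials in $u$ and the errors.

Set $\eta=0$, and set $e_{k,t}=0$ unless $k\in S_t$. Each row is then supported in the block of its own step. If $L=1$, choose the remaining errors at each step to be linearly independent in $H$. If $L\ge2$, choose $\theta_0$ as in (4), with errors satisfying $\langle c,e_{k,t}\rangle\ne0$, so that the rows in each block are nonzero multiples of independent patterns. In both cases the rows are independent, a contradiction. ∎

**Full Proof.** The separated subsets of $I_t$ are the independent sets of a matroid on $[N]$. Call its rank function $r_t$. The matroid partition theorem [18] says that $[N]$ can be partitioned into sets independent in the respective matroids if and only if $\sum_tr_t(J)\ge|J|$ for all $J\subseteq[N]$. In a splittable run,

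$$\sum_tr_t(J)\ge\sum_t\frac{|J\cap I_t|}{E}=|J| .$$

Lemma 4 now shows that $\Delta(R)$ has full row rank. Parts (a) and (b) follow from Propositions 1 and 2.

For (c), each $J\subseteq[N]$ meets at least $E|J|/b\ge|J|/d_1$ batches. By Hall's theorem, we can assign each example to a step containing it, with at most $d_1$ examples per step. Give the examples assigned to a step distinct indices $i(k)\in[d_1]$.

Take distinct unit vectors $w_i\in\mathbb R^d$ as first-layer weights, with biases $-\beta$, where $\beta<1$ exceeds every $\langle w_i,w_j\rangle$ with $i\ne j$. Put $x_k=w_{i(k)}$, and make all later weights and biases positive. Then example $k$ activates only unit $i(k)$ in the first layer, and all units in later hidden layers.

These strict inequalities persist throughout the run for nearby $(X,\theta_0)$ and small $\eta$. On this open set the run is alive and the assigned sets are separated. Apply Lemma 4 and Proposition 2. ∎

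### A.4 Proof of Corollary 1

If $E(n-1)\le b-1$, then $EP_*\le(b-1)(d+1)<bd$ because $b\le d$. Proposition 3(b) gives a forgery. If $E(n-1)\ge b$, every run is alive and splittable, and Proposition 4(b) excludes forgeries.

For the tolerance statement, fix a non-exceptional $\eta$. The checkpoints are analytic in $(X,\theta_0)$, and their differential in $X$ is injective almost everywhere. Otherwise, by analyticity, it would be nowhere injective, and the constant rank theorem would give forgeries for almost every $X$.

Now hold the true checkpoints fixed. For each of the finitely many choices of labels and schedule, the vector of replay errors is a smooth function of $X'$ on the compact set $[0,1]^{d\times N}$. Since the true inputs are generically distinct, its only zeros are renumberings of the true record.

By induction on $t$, its differential at the true record has the same kernel as the differential of the checkpoints. So near each zero, the largest replay error is at least a constant times the distance to that zero. Away from the zeros it is bounded below by compactness. ∎

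### A.5 Proof of Proposition 5

Put $r=n-1$ and $\mu_0=(\rho/15)^{1/(E-2)}$, and note that $rT=\rho N$. We show that, with the stated probability, every $S$ with $|S|\le\rho\mu_0N$ can be assigned to steps containing its examples, with at most $r$ examples per step.

If this fails, Hall's theorem gives a set of $j$ steps, with $E\le j<\mu_0T$, that contains all occurrences of some $s=rj+1$ examples. Put $\mu=j/T$. Fix the steps, with $j_i$ of them in epoch $i$, and fix the examples. By independence of the epochs and the AM–GM inequality, the event has probability at most

$$\prod_{i=1}^E(j_ib/N)^s\le\mu^{Es}.$$

Since $s\ge j$ and $s\ge\rho\mu N$,

$$\binom Tj\binom Ns\mu^{Es}\le\Big(\frac{\mathrm e}{\mu}\Big)^s\Big(\frac{\mathrm e}{\rho\mu}\Big)^s\mu^{Es}=\Big(\frac{\mathrm e^2\mu^{E-2}}{\rho}\Big)^s\le2^{-s}.$$

The sum over $j\ge E$ is at most $2^{-rE}$.

Fix a schedule outside this event. By Lemma 4, generically every set of at most $\rho\mu_0N$ rows of $\Delta(R)$ is independent. Given a forgery with $N$ examples, let $S$ index the true inputs it omits. The true inputs are distinct, so we can renumber the forgery to have $x'_k=x_k$ outside $S$. Proposition 2 then forces $|S|>\rho\mu_0N$.

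The converse is Proposition 3(b), since $TP_*/d=\rho(1+1/d)N$. ∎
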